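\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,stmaryrd,enumerate,parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\gap}{gap}

\begin{document}
\title{The sharp threshold for group-averaged Ising dynamics on random regular graphs of large degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far averaging over the global spin flip can accelerate Glauber dynamics for the zero-field ferromagnetic Ising model on a random $d$-regular graph. Let $P$ be the Glauber kernel and $G$ the orbit Gibbs kernel of the flip, and put $\beta_*=\log d/(4h_*\sqrt d)$, where $h_*\approx0.351$ is the root of an explicit equation. Fix $\varepsilon>0$ and a sufficiently large degree $d$, and let the number of vertices $n$ tend to infinity through even values. With high probability, $GPG$ mixes in $O(n^3)$ steps at every inverse temperature $\beta\le(1-\varepsilon)\beta_*$, and in $\Theta(n\log n)$ steps if also $\beta d$ exceeds a constant depending on $\varepsilon$. It needs $e^{\Omega(n)}$ steps at every $\beta\ge(1+\varepsilon)\beta_*$. The transition lies above the reconstruction threshold by a factor of order $\log d$. It is governed by friendly bisections, in which each vertex has more neighbours on its own side than on the other. We show that the largest possible surplus in a random $d$-regular graph, allowing $o(n)$ exceptional vertices, is $(h_*+o_d(1))\sqrt d$. The Gaussian inequality behind this value had been checked by computer in earlier work on other random graphs, and we prove it by hand.
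\end{abstract}

\tableofcontents

\section{Introduction}
A local Markov chain mixes slowly when its target has well-separated modes. If a symmetry exchanges the modes, one can add the symmetry to the moves of the chain, as in the double-flip sampler of \citet{Ying}. \citet{CW} and \citet{CLW} turned this idea into a general method. A group action gives a Gibbs kernel $G$ that resamples the state within its orbit, and the sampler $P$ is replaced by $GPG$. For reversible $P$ the absolute spectral gap cannot decrease. Exponential gains are known in examples, including a Curie--Weiss construction in \citet{CLW} and an Ising star in \citet{Choi}. The general comparison does not say when the symmetry of a model removes all of its bottlenecks. We answer this question for the Ising model on random regular graphs of large degree, with the spin flip $x\mapsto-x$ as the symmetry.

On these graphs, Glauber dynamics is fast when $(d-1)\tanh\beta<1$ and exponentially slow when $(d-1)\tanh\beta>1$ \citep{MS,CHK}. On the complete graph, the choice of sign is the only low-temperature obstruction \citep{LLP}. For random regular graphs, \citet{GS} proved rapid mixing at low temperature from a random ground state. \citet{GSS} proved rapid convergence to a phase from any sufficiently biased configuration, and \citet{PS} and \citet{LS} extended such results down to $\beta$ of order $1/d$. These theorems do not cover configurations with almost zero magnetisation, where the model is expected to behave like a spin glass at low temperature. The closest result for such configurations is due to \citet{GPY}. Building on \citet{BBD}, they obtained subexponential mixing from the uniform distribution for $\beta$ up to order $d^{-1/2}$, which is the order of the reconstruction threshold.

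Our main result, Theorem \ref{thm:main}, concerns the worst initial state. For large fixed $d$, it shows that the mixing time of $GPG$ passes from polynomial to exponential in $n$ at
\[
\beta=(1+o_d(1))\,\beta_*,\qquad \beta_*:=\frac{\log d}{4h_*\sqrt d},\qquad h_*\approx0.351.
\]
The mixing time is $O(n^3)$ on the whole interval $[0,(1-\varepsilon)\beta_*]$, and $\Theta(n\log n)$ on $[K/d,(1-\varepsilon)\beta_*]$ for a constant $K=K(\varepsilon)$. A two-element group thus extends rapid mixing from $\beta\approx1/d$ to well beyond the reconstruction threshold.

The formula has a simple explanation. A vertex whose neighbours' spins sum to $H$ reacts to a change of one neighbour with probability of order $\beta e^{-2\beta|H|}$. A disturbance therefore reproduces at a rate of order $\beta d\,e^{-2\beta|H|}$. When $\beta$ is of order $\log d/\sqrt d$, this rate crosses one at $2\beta|H|\approx\frac12\log d$. A balanced configuration should then be a trap exactly when nearly all vertices agree with their neighbours by a margin larger than $\log d/(4\beta)$.

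The proof has a dynamical part and a combinatorial part. The dynamical part is a deterministic criterion for rapid mixing on expanders, in terms of the best margin of a nearly balanced configuration. It requires no control of the Gibbs measure on such configurations. We condition on an entire trajectory that stays balanced, and show that changing one initial spin then spreads to a positive fraction of the graph. The original and the changed trajectory cannot both stay balanced.

The combinatorial part identifies the best margin as $(h_*+o_d(1))\sqrt d$. The constant goes back to \citet{TA}, and a threshold of this kind for random regular graphs was predicted by \citet{BAKZ}. Extending a moment calculation of \citet{GL}, \citet{MSS} obtained it for $\mathbb G(n,1/2)$. \citet{DGZ} obtained it for graphs with independent edges, with a small fraction of exceptional vertices. Both works rest on a numerical hypothesis that was checked by computer. We need regular graphs, and we need the exceptional fraction to be much smaller than $d^{-1/2}$. We therefore show that the second moment is tight up to polynomial factors at each large fixed $d$, and we prove the required numerical inequality directly.

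Section \ref{sec:prelim} sets up the model. Section \ref{sec:fast} proves the mixing criterion, and Section \ref{sec:window} treats bounded $\beta d$. Section \ref{sec:gauss} proves the Gaussian inequality, which Section \ref{sec:friendly} applies to random regular graphs. Section \ref{sec:main} combines these results.

\section{Preliminaries}\label{sec:prelim}
We write $\llbracket n\rrbracket=\{1,\dots,n\}$ and $\mathcal X=\{-1,+1\}^n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The Shannon entropy of a probability vector $\nu$ is $\Ent(\nu)$, and $\Ent(p)$ abbreviates $\Ent(p,1-p)$. The worst-case total variation mixing time $\tmix$ is taken at accuracy $1/4$. Its standard relations with the spectral gap and the conductance can be found in \citet{LP}.

\subsection{The Glauber kernel and its group average}
Let $\Gamma$ be a $d$-regular graph on $\llbracket n\rrbracket$ with adjacency matrix $A$. For $\beta\ge0$, the target is
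\[
\pi(x)\propto\exp\big(\tfrac\beta2\,x^{T}Ax\big),\qquad x\in\mathcal X.
\]
The magnetisation is $m(x)=\frac1n\sum_ix_i$. The kernel $P$ picks a uniform vertex $i$ and sets its spin to $+1$ or $-1$ with probabilities
\[
p_i(x)=\big(1+e^{-2\beta(Ax)_i}\big)^{-1},\qquad q_i(x)=1-p_i(x).
\]
The Gibbs kernel of the spin flip is $Gf(x)=\frac12(f(x)+f(-x))$. It commutes with $P$, so $(GPG)^k=P^kG$ for $k\geq1$. Since $P$ is an average of orthogonal projections, $GPG$ has non-negative spectrum. Its spectral gap is the gap of $P$ on even functions.

We also run $P$ in continuous time. Each vertex has a rate-one Poisson clock, and each ring carries an independent uniform mark $U\in[0,1]$. When the clock of $i$ rings, its spin becomes $-1$ if $U\le q_i$ and $+1$ otherwise. The states after successive rings form the $P$-chain. Copies driven by the same clocks and marks preserve the coordinatewise order. If $x\le y$ differ at exactly $k$ neighbours of $i$, then
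\begin{equation}\label{eq:disc}
q_i(x)-q_i(y)=q_i(x)\,p_i(y)\,(1-e^{-4\beta k}).
\end{equation}

\subsection{Expanders and margins}
For $\sqrt d\le\lambda\le d$, we call $\Gamma$ an $(n,d,\lambda)$-graph if $\|A-\frac dn\one\one^T\|_{2\to2}\le\lambda$. We put
\[
\kappa=\lambda/d,\qquad b=\beta d,\qquad \mathcal B=\{x:|m(x)|<8\kappa\}.
\]
Configurations in $\mathcal B$ are called \emph{balanced}, and those with $m(x)=0$ are \emph{bisections}. The \emph{margin} of $i$ in $x$ is $x_i(Ax)_i$. We say that $\Gamma$ is \emph{$(H,\eta)$-unfriendly} if every $x\in\mathcal B$ has at least $\eta n$ vertices of margin at most $H$.

A random $d$-regular graph is uniform among simple $d$-regular graphs on $\llbracket n\rrbracket$. ``With high probability'' refers to even $n\to\infty$ with $d$ fixed. By \citet{Friedman}, for $d\ge3$ such a graph is an $(n,d,2\sqrt d)$-graph with high probability.

\subsection{The constant $h_*$}\label{sec:hstar}
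Define the continuous and strictly decreasing function
\begin{equation}\label{eq:w}
w(h)=\max_{s\in\mathbb R}\big\{\log2-s^2/2+\log\Phi(s-h)\big\}.
\end{equation}
The maximiser $\theta$ is unique. With $z=\theta-h$, it satisfies
\[
\theta=\varphi(z)/\Phi(z),\qquad w(h)=\log(2\Phi(z))-\theta^2/2 .
\]
Both $\theta$ and $h=\theta-z$ are decreasing functions of $z$, with the following values.
\[
\begin{array}{c|ccccc}
z&\varphi(z)&\Phi(z)&\theta&h&w(h)\\\hline
0.278&0.38382&0.60949&0.62974&0.3517&-0.0003\\
0.279&0.38371&0.60988&0.62916&0.3502&+0.0007
\end{array}
\]
Hence $w$ has a unique zero $h_*$, and $0.350<h_*<0.352$.

\section{Rapid mixing of $GPG$ on unfriendly expanders}\label{sec:fast}
This section is devoted to the following criterion.

\begin{theorem}\label{thm:fast}
For every $\eta\in(0,1)$ there is $K=K(\eta)$ with the following property. Let $\Gamma$ be an $(H,\eta)$-unfriendly $(n,d,\lambda)$-graph with $\eta\lambda\le H\le2\lambda$ and $n\ge n_0(\eta,d)$. If
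\[
\frac Kd\le\beta\le\frac1{2H}\log\frac d{K\lambda},
\]
then $\frac14n\log n\le\tmix(GPG)\le C(\eta,d)\,n\log n$.
\end{theorem}

We keep these hypotheses throughout the section, and take $K$ as large as needed in terms of $\eta$. Terms $o(1)$ and $O(1/n)$ refer to $n\to\infty$ with $\eta,d$ fixed, uniformly in all other data. Set $\chi=e^{-2\beta H}$ and $\delta=b^{-3/4}$. Then $\kappa\le1/K$, $1/d\le\kappa^2$, and
\begin{equation}\label{eq:par}
\chi\ge K\kappa,\qquad b\chi\ge e^{-4}K,\qquad K\le b\le\kappa^{-9/8},\qquad \delta\ge100\kappa,\qquad e^{-b/2}\le\delta^2 .
\end{equation}
For the second inequality, note that $\chi\ge e^{-4}$ if $\beta\lambda\le1$, while $b\ge1/\kappa$ otherwise. The upper bound on $b$ follows from $b\le\log(1/\kappa)/(2\eta\kappa)$, and it gives the bound on $\delta$.

\subsection{Leaving the balanced configurations}

\begin{prop}\label{prop:escape}
There are $c,C>0$, depending on $\eta$ and $d$, such that from every $x\in\mathcal B$ the continuous-time chain leaves $\mathcal B$ by time $C\log n$ with probability at least $c$.
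\end{prop}

\begin{proof}
Let $X$ start at $x$. Put $L=1+38/\eta^2$, $R=\lceil\log n\rceil$, $t_1=(R+1)L$ and $I_r=((r-1)L,rL]$. Let $u(y)$ be the probability that the chain started at $y$ visits $\mathcal B^c$ by time $t_1$.

\textbf{Step 1: a balanced trajectory makes many uncertain updates.}
Define
\[
\alpha(y)=\frac1n\sum_ip_i(y)q_i(y),\qquad \alpha_0=\frac{\eta^4\chi}{1296},\qquad \Psi(y)=\frac12y^TAy .
\]
Let $y\in\mathcal B$ and $g=Ay$. Then $\|g\|_2\le9\lambda\sqrt n$, so $|\Psi(y)|\le\frac92\lambda n$. We have $1-\tanh(\beta|g_i|)\le4p_iq_i\le1$. By Cauchy--Schwarz, the generator $\mathcal L=n(P-I)$ satisfies
\[
\mathcal L\Psi(y)=\sum_ig_i\big(\tanh(\beta g_i)-y_i\big)\ge\sum_i\big(|g_i|-y_ig_i\big)-18\lambda n\sqrt{\alpha(y)} .
\]
This is always at least $-9\lambda n$.

Suppose that $\alpha(y)\le\alpha_0$. Since $p_iq_i\ge\chi/4$ whenever $|g_i|\le H$, there are at most $\eta n/2$ such vertices. By unfriendliness, at least $\eta n/2$ vertices then have $y_ig_i<-H$. Hence
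\[
\mathcal L\Psi(y)\ge\eta Hn-\eta^2\lambda n/2\ge\eta^2\lambda n/2 .
\]

Now suppose that $X$ stays in $\mathcal B$ on the closure of $I_r$ and that $\int_{I_r}\alpha(X_t)\,dt<\alpha_0$. Then $\alpha(X_t)>\alpha_0$ for less than one unit of time, and so
\[
\int_{I_r}\mathcal L\Psi(X_t)\,dt\ge(L-1)\eta^2\lambda n/2-9\lambda n=10\lambda n .
\]
The martingale $\Psi(X_t)-\int_0^t\mathcal L\Psi(X_s)\,ds$ must therefore fall by at least $\lambda n$ over $I_r$. Its increment has variance at most $4d^2Ln$, so this event has probability $O(1/n)$.

\textbf{Step 2: weights.}
For $r\in\llbracket R\rrbracket$, consider the last update of $i$ in $(0,(r+1)L]$. If it occurs at a time $t\in I_r$ and has outcome $-1$, set $a_i^r=p_i(X_{t-})$. Otherwise set $a^r_i=0$. Also let $a_i^0$ be the indicator that $x_i=-1$ and $i$ is not updated in $I_1$.

Fix $r\ge1$. For $(r-1)L\le t\le(r+1)L$, let $W_t$ be the sum of the weights defined in the same way from $(0,t]$. It starts at $0$, ends at $\sum_ia_i^r$, and has drift $-W_t+n\alpha(X_t)\one_{I_r}(t)$. Thus
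\[
e^{t-(r+1)L}W_t-n\int_{(r-1)L}^te^{s-(r+1)L}\alpha(X_s)\one_{I_r}(s)\,ds
\]
is a martingale, and its variance is at most $2Ln$.

Put $\nu=e^{-2L}\alpha_0/2$. Let $\mathcal A$ be the event that $X$ stays in $\mathcal B$ up to time $t_1$ and that $\sum_ia_i^r\ge\nu n$ for all $0\le r\le R$. For $r=0$ this sum is binomial with mean at least $e^{-L}n/3$. Step 1, Chebyshev's inequality and a union bound give
\[
\Prob(\mathcal A)\ge1-u(x)-o(1).
\]
By \eqref{eq:par}, both $\nu/\kappa$ and $b\nu$ are as large as we wish.

From now on, condition on the clocks and on the whole trajectory of $X$ up to time $t_1$, and assume $\mathcal A$. We choose $0\le\tilde a^r\le a^r$, backwards from $r=R$, such that $\sum_i\tilde a_i^r=\nu n/2$ and
\begin{equation}\label{eq:core}
\tilde a_j^{r}>0\quad\Longrightarrow\quad(A\tilde a^{r+1})_j\ge\nu d/4\qquad(0\le r<R).
\end{equation}
To see that this is possible, note that $\|A\tilde a^{r+1}-\frac{\nu d}2\one\|_2^2\le\lambda^2\nu n/2$. The right side of \eqref{eq:core} therefore fails for at most $8\kappa^2n/\nu\le\nu n/2$ vertices. Each has weight at most one, so we can discard them and rescale.

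\textbf{Step 3: one changed spin spreads.}
Take $j$ with $\tilde a_j^0>0$; there are at least $\nu n/2$ choices. Let $x^j$ be $x$ with spin $j$ raised to $+1$. Let $Y\ge X$ start at $x^j$ and use the same clocks and marks.

Under our conditioning the marks are independent, each uniform on the interval that produces its known outcome. For $r\ge1$, the mark of the update defining a positive $a_i^r$ can thus be written as $q_i(X_{t-})(1-V_i^r)$, with independent uniform variables $V^r_i$. Let $f(k)=\beta k/(1+\beta k)$, so that $f(k)\le1-e^{-4\beta k}$. Define
\[
D_0=\{j\},\qquad D_r=\{i:\ \tilde a_i^r>0,\ V_i^r<\tilde a_i^rf(k_i)\},\quad\text{where }k=A\one_{D_{r-1}}.
\]
By \eqref{eq:disc} and induction, $X$ and $Y$ disagree on $D_r$ throughout $I_{r+1}$.

Given $D_{r-1}$ of size $s\geq1$, the size of $D_r$ is a sum of independent indicators with mean $\mu=\sum_i\tilde a_i^rf(k_i)$. From \eqref{eq:core} and $\|k-\frac{ds}n\one\|_2^2\le\lambda^2s$ we get
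\[
\sum_i\tilde a^r_ik_i\ge\frac{\nu ds}4,\qquad\sum_i\tilde a^r_ik_i^2\le\frac{\nu d^2s^2}n+2\lambda^2s .
\]
Cauchy--Schwarz gives $(\sum_i\tilde a_i^rk_i)^2\le\mu\sum_i\tilde a_i^r(k_i/\beta+k_i^2)$. Therefore
\[
\frac1\mu\le\frac4{b\nu s}+\frac{32\kappa^2}{\nu^2s}+\frac{16}{\nu n},\qquad\text{and so}\qquad\mu\ge\min\{100s,\nu n/32\}.
\]
Let $s_r=\min\{50^r,\nu n/64\}$. By Chernoff's bound, $|D_{r-1}|\ge s_{r-1}$ implies $|D_r|\ge s_r$ except with probability $e^{-s_r/4}$. These probabilities sum to less than $1/2$ over $r\in\llbracket R\rrbracket$. With conditional probability at least $1/2$, we thus have $m(Y_{t_1})-m(X_{t_1})\ge\nu/32\ge16\kappa$, and hence $Y_{t_1}\notin\mathcal B$.

Summing over $j$ and removing the conditioning gives
\[
\frac1n\sum_{j:\,x_j=-1}u(x^j)\ge\frac\nu4\big(1-u(x)-o(1)\big).
\]
The first update from $x$ occurs before time one and leads to a given $x^j$ with probability at least $e^{-2b}/(4n)$. The probability of leaving $\mathcal B$ by time $t_1+1$ is therefore at least
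\[
\max\Big\{u(x),\ \frac{\nu e^{-2b}}{16}\big(1-u(x)-o(1)\big)\Big\}.
\]
By \eqref{eq:par}, this is bounded below in terms of $\eta$ and $d$.
\end{proof}

\subsection{Convergence within a phase}
The next two lemmas give convergence from a biased start, in the spirit of \citet{GSS}, \citet{PS} and \citet{LS}. We include proofs because we need a bias of only $8\kappa$ over the whole range of $\beta$. The first is a drift argument of the kind used by \citet{GSS}. Let $\Omega=\{x:m(x)\ge1-2\delta\}$ be the set of configurations with at most $\delta n$ minus spins.

\begin{lemma}\label{lem:drift}
Let $(X_k)$ be the $P$-chain with $m(X_0)\ge8\kappa$. With probability $1-o(1)$, we have $m(X_k)>0$ for all $k\le n^2$, and $X_k\in\Omega$ for all $n\log n\le k\le n^2$.
\end{lemma}

\begin{proof}
For $a>0$ and $y\in\mathbb R$,
\[
\tanh(a+y)\ge(1-2|y|/a)\tanh a .
\]
For $y\ge-a$ this follows from monotonicity and concavity. For $y<-a$, use $\tanh(a+y)\ge-\tanh|y|\ge-(|y|/a)\tanh a$. Apply the inequality with $a=bm$ and $y=\beta((Ax)_i-dm)$, where $m=m(x)>0$. The average of $|y|$ over $i$ is at most $\beta\lambda$, so
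\[
n\,\E[m(X_{k+1})-m\mid X_k=x]\ge(1-2\kappa/m)\tanh(bm)-m .
\]
On $[4\kappa,1/4]$ we have $\tanh(bm)\ge3m$, and the right side is at least $m/2$. On $[1/4,1-\delta/2]$ it is at least $\delta/2-8\kappa-2e^{-b/2}$. The drift is thus at least $\kappa/n$ on the interval $[4\kappa,1-\delta/2]$, and the steps are at most $2/n$.

It follows that the mean exit time from this interval is at most $n/\kappa$, and that $\exp(-\kappa n\,m(X_k)/4)$ is a supermartingale until the exit. The exit is therefore at the top, and before step $n\log n$, with probability $1-o(1)$. After each return from above, the probability of falling below $1-2\delta$ before leaving at the top again is at most $e^{-\kappa\delta n/4}$. A union bound over at most $n^2$ returns completes the proof.
\end{proof}

The second lemma uses product bounds on correlation functions. They are a dynamical analogue of the classical low-density bounds in \citet{Ruelle}.

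\begin{lemma}\label{lem:couple}
Let $X\le Y$ be continuous-time chains with the same clocks and marks, and let $X_0\in\Omega$. The probability that $X$ stays in $\Omega$ up to time $12\log n$ and differs from $Y$ at that time is at most $1/n$.
\end{lemma}

\begin{proof}
Let $S_t$ be the set of minus spins of $X_t$, and let $\mathcal E_t$ be the event that $X$ stays in $\Omega$ up to time $t$. For $T\subseteq\llbracket n\rrbracket$, let $s_i(T)$ be the fraction of the neighbours of $i$ that lie in $T$. The restriction of $A$ to $T$ has norm at most $\lambda+d|T|/n$, so
\begin{equation}\label{eq:sparse}
\sum_{i\in T}s_i(T)^2\le2\delta^2|T|\qquad\text{if }|T|\le\delta n .
\end{equation}

For $v\in[\delta,\infty)^n$, write $v^T=\prod_{i\in T}v_i$ and $\bar v=Av/d$. Suppose that an event $\mathcal E$ satisfies $\Prob(\mathcal E,\,T'\subseteq S_t)\le\Theta v^{T'}$ for all $T'\supseteq T$. We claim that
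\begin{equation}\label{eq:closure}
\E\big[q_i(X_t);\,\mathcal E,\,T\subseteq S_t\big]\le\Theta v^T\big(\min\{1,65\bar v_i^2\}+64s_i(T)^2\big).
\end{equation}
Distinguishing whether $s_i(S_t)\le1/4$ gives $q_i(X_t)\le e^{-b}+16s_i(S_t)^2$. Expand the square as an average over pairs of neighbours of $i$. With $y=\bar v_i+s_i(T)$, the left side of \eqref{eq:closure} is at most $\Theta v^T(e^{-b}+16y^2+16y/d)$. The claim follows from $1/d\le y$, $e^{-b}\le\bar v_i^2$ and $q_i\le1$.

\textbf{Step 1: the minus spins become sparse.}
Let $\rho_t(T)=\Prob(\mathcal E_t,\,T\subseteq S_t)$, which vanishes if $|T|>\delta n$. Leaving $\Omega$ only removes mass, so
\begin{equation}\label{eq:rho}
\frac d{dt}\rho_t(T)\le-|T|\rho_t(T)+\sum_{i\in T}\E\big[q_i(X_t);\,\mathcal E_t,\,T\setminus\{i\}\subseteq S_t\big].
\end{equation}
Let $v(t)$ solve
\[
v_i'=(\delta-v_i)/2+\min\{1,65\bar v_i^2\},\qquad v(0)=\delta\one+\one_{S_0}.
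\]
Then $\delta\le v_i\le3$. We show that $\rho_t(T)\le v(t)^T$ for all $t$ and $T$.

Fix $\Theta>1$, and consider a first time at which $\rho_t(T)=\Theta v(t)^T$ for some $T$. Necessarily $1\le|T|\le\delta n$. By \eqref{eq:sparse}--\eqref{eq:rho}, at this time
\[
\frac d{dt}\log\rho_t(T)\le-(1-128\delta)|T|+\sum_{i\in T}\frac{\min\{1,65\bar v_i^2\}}{v_i}<\frac d{dt}\log v^T .
\]
This is impossible at a first contact. Letting $\Theta\downarrow1$ proves the bound.

Next put $y=(v-2\delta\one)_+$. Since $65\bar v_i^2\le\delta/2+130\bar y_i^2$, for almost every $t$ we have
\[
\frac d{dt}\|y\|_1\le-\frac12\|y\|_1+130\|\bar y\|_2^2\le\Big(-\frac12+390\kappa^2+\frac{130\|y\|_1}n\Big)\|y\|_1 .
\]
As $\|y(0)\|_1\le\delta n$, this gives $\|y(t)\|_1\le\delta ne^{-t/4}$. With $t_0=4\log n$ and $\gamma=3\delta$, we conclude that $\rho_{t_0}(T)\le\gamma^{|T|}$ for all $T$.

\textbf{Step 2: the disagreements die out.}
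For $j\in T$, let $\sigma_t(j,T)=\Prob(\mathcal E_t,\,T\subseteq S_t,\,Y_t(j)=+1)$. We show that
\[
\sigma_t(j,T)<\Theta_t\gamma^{|T|}\quad(t\ge t_0),\qquad\text{where }\Theta_t=2e^{-(t-t_0)/4}.
\]
This holds at $t_0$. Consider a first contact, at a pair $(j,T)$; again $|T|\le\delta n$. As in \eqref{eq:rho}, the derivative of $\sigma_t(j,T)$ is at most $-|T|\sigma_t(j,T)$ plus one gain term for each $i\in T$. By \eqref{eq:sparse} and \eqref{eq:closure} with $v=\gamma\one$, the terms with $i\ne j$ total at most
\[
(65\gamma+128\delta^2/\gamma)\,|T|\,\Theta_t\gamma^{|T|}\le\tfrac18|T|\,\Theta_t\gamma^{|T|}.
\]
By \eqref{eq:disc}, the term with $i=j$ is at most
\[
4\beta\sum_{l\sim j}\E\big[q_j(X_t);\ \mathcal E_t,\ (T\setminus\{j\})\cup\{l\}\subseteq S_t,\ Y_t(l)=+1\big].
\]
Put $s=s_j(T)$. The set $(T\setminus\{j\})\cup\{l\}$ has size $|T|-1$ for $sd$ of the neighbours $l$, and size $|T|$ for the others. It contains a fraction at most $s+1/d$ of the neighbours of $j$. So \eqref{eq:closure} bounds the last display by
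\[
800\,b\,(1+s/\gamma)(\gamma^2+s^2)\,\Theta_t\gamma^{|T|}.
\]
If $s\le\gamma$, the coefficient of $\Theta_t\gamma^{|T|}$ is at most $3200b\gamma^2=28800\,b^{-1/2}$. If $s>\gamma$, we use $s^3\le s\le|T|/d$ and \eqref{eq:par} to bound it by
\[
3200\,bs^3/\gamma\le3200\,b^{7/4}\kappa^2|T|\le3200\,\kappa^{1/32}|T|.
\]
In both cases it is at most $|T|/8$.

Hence $\frac d{dt}\log\sigma_t(j,T)\le-3/4$ at the first contact, which is impossible. Summing the bound on $\sigma_t(j,\{j\})$ over $j$ at $t=12\log n$ proves the lemma.
\end{proof}

\subsection{The mixing time}

\begin{proof}[Proof of Theorem \ref{thm:fast}]
With probability $1-o(1)$, the clocks ring at most $2nt$ times by a given time $t\ge1$. Proposition \ref{prop:escape}, Lemma \ref{lem:drift} and flip symmetry therefore give $k_1=O(n\log n)$ such that, from every initial state,
\[
\Prob\big(|m(X_{k_1})|\ge8\kappa\big)\ge c/2 .
\]
Let $k_2=\lceil26n\log n\rceil$. If $m(y)\ge8\kappa$, couple the chains from $y$ and from $\one$ monotonically. Apply Lemma \ref{lem:drift}, and then Lemma \ref{lem:couple} from step $\lceil n\log n\rceil$. The two chains agree by step $k_2$ with probability $1-o(1)$, so
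\[
\|P^{k_2}G(y,\cdot)-P^{k_2}G(\one,\cdot)\|_{TV}=o(1).
\]
The same holds if $m(y)\le-8\kappa$, because $P^{k_2}G$ has equal rows at $y$ and $-y$. Any two rows of $(GPG)^{k_1+k_2}$ are thus at distance at most $1-c/4$. Submultiplicativity of this distance gives the upper bound.

The upper bound also gives $\gap(GPG)^{-1}=O(n\log n)$, and hence $\Var_\pi(n|m|)=O(n\log n)$. Under $\pi$, the statistic $n|m|$ therefore lies in a fixed interval of length $n^{0.6}$ with probability $1-o(1)$.

For the lower bound, couple a chain $X$ started with $\lfloor n/4\rfloor$ minus spins monotonically with a chain $Y$ started at $\one$. Let $k=\lfloor\frac14n\log n\rfloor$. By Chebyshev's inequality, with probability $1-o(1)$ at least $n^{0.7}$ of the initial minus spins are not updated in $k$ steps. Also $m(X_k)>0$ with probability $1-o(1)$, by Lemma \ref{lem:drift}. On these events $n|m(Y_k)|-n|m(X_k)|\ge n^{0.7}$. One of the two chains thus misses the interval with probability at least $1/2-o(1)$. Since $G$ preserves $|m|$, we get $\tmix(GPG)>k$.
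\end{proof}

\section{The spectral gap of $GPG$ for bounded $\beta d$}\label{sec:window}
Theorem \ref{thm:fast} leaves out the range $\beta<K/d$, which contains the critical point. Here we decompose $\pi$ with Gaussian auxiliary variables, following \citet{BB} and \citet{KLR}. We use a theorem of \citet{EKZ}: if $\mu(x)\propto\exp(\frac12x^TJx+v^Tx)$ on $\mathcal X$ with $0\preceq J\preceq\frac12I$, then
\begin{equation}\label{eq:EKZ}
\Var_\mu f\le2\sum_i\E_\mu\Var_\mu(f\mid x_{-i})\qquad\text{for all }f .
\end{equation}

\begin{prop}\label{prop:window}
For every $K\ge1$ there are $\kappa_0,C>0$ such that $\tmix(GPG)\le Cn^3$ on every $(n,d,\lambda)$-graph with $\kappa\le\kappa_0$, for all $0\le\beta\le K/d$.
\end{prop}

\begin{proof}
The case $\beta=0$ is immediate, so let $b>0$. Put $J=\beta(A-\frac dn\one\one^T+\lambda I)\succeq0$. Then $\|J\|_{2\to2}\le2K\kappa$ and $\|J\|_{\infty\to\infty}\le3K$. The Riesz--Thorin theorem gives
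\[
\|J\|_{p\to p}\le\epsilon:=3K\kappa^{1/3}\qquad(2\le p\le6).
\]
Define the probability measures $\mu_t(x)=\exp(\frac12x^TJx+tn\,m(x)-nF(t))$. Then $\pi=\int\mu_t\,\varrho(t)\,dt$, where $\varrho(t)\propto\exp(nF(t)-nt^2/(2b))$ is an even probability density.

\textbf{Step 1: $F'$ is concave on $[0,K]$.}
Write $e^{x^TJx/2}$ as a Gaussian integral and sum over $x$. This gives $F'(t)=\frac1n\sum_i\E\tanh(\phi_i+t)$, where $\phi=J^{1/2}\zeta$ and $\zeta$ has density proportional to $e^{-|\zeta|^2/2}\prod_i\cosh(\phi_i+t)$. This density is strongly log-concave, so its Langevin diffusion converges. In terms of $\phi$, the diffusion is
\[
d\phi=\big(-\phi+J\tanh(\phi+t\one)\big)\,ds+\sqrt2J^{1/2}dB_s,\qquad\phi(0)=0 .
\]
Thus $F'$ is the pointwise limit, as $s\to\infty$, of the odd functions $\psi_s(t)=\frac1n\sum_i\E\tanh(\phi_i(s)+t)$.

Keep the Brownian motion $B$ fixed, and let primes denote derivatives in $t$. Put $u=\one+\phi'$ and $T_k=\tanh^{(k)}(\phi+t\one)$. With coordinatewise products,
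\begin{align*}
\partial_s\phi'&=-\phi'+J[T_1u],\\
\partial_s\phi''&=-\phi''+J[T_1\phi''+T_2u^2],\\
\partial_s\phi'''&=-\phi'''+J[T_1\phi'''+3T_2u\phi''+T_3u^3].
\end{align*}
Use the normalised norms $|y|_p=(\frac1n\sum_i|y_i|^p)^{1/p}$. Variation of constants and H\"older's inequality show in turn that $|\phi'|_6$, $|\phi''|_3$ and $|\phi'''|_2$ are $O(\epsilon)$, uniformly in $s$ and $t$. Moreover, $\phi$ is a centred Gaussian vector with covariance at most $J$, plus a vector of normalised $2$-norm at most $\epsilon$. So $\E|\phi|_2^2=O(\epsilon)$.

The derivatives $\psi_s''$ and $\psi_s'''$ are the expected coordinate averages of the last two brackets. Hence
\[
\psi_s^{(k)}(t)=\tanh^{(k)}(t)+O(\sqrt\epsilon)\qquad(k=2,3).
\]
Now $\psi_s''(0)=0$, $\tanh'''<0$ on $[0,1/2]$, and $\tanh''<0$ on $[1/2,K]$. For small $\kappa_0$, every $\psi_s$ is therefore concave on $[0,K]$, and so is $F'$.

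\textbf{Step 2: the Poincar\'e inequality.}
We have $(\log\varrho)'=n(F'-t/b)$, with $F'(0)=0$ and $F'<1$. By Step 1 there is $t_*\le K$ such that $\varrho$ is non-decreasing on $[0,t_*]$ and non-increasing afterwards. Also $(\log\varrho)'\le-1$ on $[2K,\infty)$. Thus
\[
\int_0^t\varrho\le K\varrho(t)\quad(0\le t\le t_*),\qquad\int_t^\infty\varrho\le3K\varrho(t)\quad(t\ge t_*).
\]
For bounded smooth $g$, Fubini's theorem then gives
\[
\int_0^\infty(g-g(t_*))^2\varrho\le6K\int_0^\infty|g-g(t_*)|\,|g'|\,\varrho .
\]
By Cauchy--Schwarz, $\Var_\varrho g\le36K^2\int(g')^2\varrho$ whenever $g$ is also even.

Let $f$ be an even function on $\mathcal X$. Then $g(t)=\mu_t(f)$ is even. Its derivative is the covariance of $f$ and $nm$ under $\mu_t$, so \eqref{eq:EKZ} gives $g'(t)^2\le2n\Var_{\mu_t}f$. Therefore
\[
\Var_\pi f\le(1+72K^2n)\int\Var_{\mu_t}(f)\,\varrho(t)\,dt\le2(1+72K^2n)\sum_i\E_\pi\Var_\pi(f\mid x_{-i}).
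\]
The last step uses \eqref{eq:EKZ} and the fact that conditioning also on $t$ lowers the mean conditional variance. The sum equals $n\langle f,(I-P)f\rangle_\pi$, so $\gap(GPG)^{-1}=O(n^2)$. Finally, $\log(1/\min_x\pi(x))\le(K+1)n$, which gives the mixing bound.
\end{proof}

\section{A Gaussian inequality for pairs of bisections}\label{sec:gauss}
Let $N(y,\rho)$ be the probability that two standard normal variables with correlation $\rho$ are both at most $y$. Gaussian orthant probabilities are log-concave in the mean \citep{Prekopa}, so $\log N$ is concave in $y$. For $\omega\in(-1,1)$, put $p=(1+\omega)/2$, $q=(1-\omega)/2$ and
\[
W(\omega)=\log2+\Ent(p)+\max_{s_1,s_2}\Big\{-\frac{s_1^2+s_2^2}2+p\log N(s_1-h,\omega)+q\log N(s_2-h,-\omega)\Big\}.
\]
This will bound the exponential rate of the expected number of pairs of bisections with overlap $\omega$ and margins at least $h\sqrt d$. Up to a change of variables and a factor of two, it is the function maximised in Assumption 1.5 of \citet{MSS}.

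\begin{prop}\label{prop:gauss}
Let $h<h_*$ be close enough to $h_*$ that the associated $z$ of Section \ref{sec:hstar} is at most $0.279$. Put $w=w(h)>0$. Then
\[
W(\omega)\le2w-\min\{w,0.003\}\,\omega^2\qquad\text{for all }\omega\in(-1,1).
\]
\end{prop}

\begin{proof}
By symmetry we take $\omega\ge0$. Since $0.278\le z\le0.279$, we have
\begin{gather*}
0.6291\le\theta\le0.6298,\qquad0.3958\le\theta^2\le0.3966,\qquad0.174\le\theta z\le0.176,\\
z^2\le0.0779,\qquad0.6094\le\Phi(z)\le0.6099,\qquad\Phi(3z)\ge0.797 .
\end{gather*}
Put $\tau=\sqrt{q/p}$, and define
\[
R_\pm=\frac{N(z,\pm\omega)}{\Phi(z)^2},\qquad x_\pm=\frac{(1\pm\omega)\,\Phi(z\tau^{\pm1})}{\Phi(z)R_\pm}.
\]
The derivatives of $p\log N(y,\omega)$ and $q\log N(y,-\omega)$ at $y=z$ are $\theta x_+$ and $\theta x_-$. Replace these concave functions by their tangents at $z$ and maximise over $s_1,s_2$. This gives $W(\omega)-2w\le E$, where
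\begin{equation}\label{eq:E}
E=p\log\frac{R_+}{1+\omega}+q\log\frac{R_-}{1-\omega}+\frac{\theta^2}2\big[(x_+-1)^2+(1-x_-)^2\big].
\end{equation}
The derivative $\partial_\rho N(z,\rho)$ is the bivariate normal density at $(z,z)$, so
\begin{equation}\label{eq:R}
R_\pm=1\pm\theta^2\int_0^\omega\frac1{\sqrt{1-s^2}}\exp\Big(\pm\frac{z^2s}{1\pm s}\Big)\,ds .
\end{equation}

\textbf{Case 1: $0\le\omega\le0.8$.}
Let $a=\theta^2\arcsin\omega$. Then $0.395\omega\le a\le0.46\omega$, and $a\le0.426\omega$ if $\omega\le0.6$. We use the elementary bounds
\[
(1+s)\sqrt{1-s^2}\ge1\quad(0\le s\le0.8),\qquad1-\sqrt{1-\omega^2}\le0.625\omega^2,
\]
together with $e^y-1\le1.02y$ on $[0,0.035]$ and $1-e^{-y}\le y$. From \eqref{eq:R} they give
\[
1+a\le R_+\le1+a+0.016\omega^2,\qquad1-a\le R_-\le1-a+\frac{0.0194\omega^2}{1-\omega}.
\]
Since $p/(1+a)\le0.684$ and $1-a\ge0.632$, the first two terms of \eqref{eq:E} sum to at most
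\[
p\log\frac{1+a}{1+\omega}+q\log\frac{1-a}{1-\omega}+0.027\omega^2=-\int_a^\omega\frac{\omega-s}{1-s^2}\,ds+0.027\omega^2 .
\]
By Jensen's inequality, the integral is at least $(\omega-a)^2/(2(1-\bar s^2))$, where $\bar s=(2a+\omega)/3$. For $\omega\le0.6$ this is at least $0.164\omega^2$. For $\omega\ge0.6$ we have $\bar s\ge0.369$, and it is at least $0.168\omega^2$.

We next bound $x_+$. The identity $1-\tau=\omega(1+\tau^2)/(1+\tau)$ gives $0.828\omega\le1-\tau\le\omega$. As $\varphi(z)\le\varphi\le\varphi(0)$ on $[0,z]$, we get
\[
1-0.183\omega\le\Phi(z\tau)/\Phi(z)\le1-0.144\omega .
\]
With the bounds on $R_+$, this yields
\begin{equation}\label{eq:xp}
0\le x_+-1\le\omega\,\frac{0.461-0.144\omega}{1+0.395\omega}.
\end{equation}

For $x_-$, consider the integrand for $R_-$ in \eqref{eq:R}. It is at least $e^{-z^2/9}>0.99$ on $[0,0.1]$. It increases on $[0.1,0.8]$, because its derivative has the sign of $s(1-s)-z^2(1+s)$. Thus
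\begin{equation}\label{eq:Rm}
R_-\le1-0.391\omega .
\end{equation}
Since $1\le1/\tau\le3$, the chord and tangent bounds for the concave function $\Phi$ on $[z,3z]$ give
\[
1+0.153(1/\tau-1)\le\Phi(z/\tau)/\Phi(z)\le1+0.176(1/\tau-1).
\]
Also $(1-\omega)(1/\tau-1)=\omega-1+\sqrt{1-\omega^2}$ lies between $\omega-0.625\omega^2$ and $\omega$. Hence
\begin{equation}\label{eq:xm}
0\le1-x_-\le\omega\,\frac{0.456+0.096\omega}{1-0.391\omega}.
\end{equation}

The fraction in \eqref{eq:xp} decreases in $\omega$, and the one in \eqref{eq:xm} increases. Evaluating them at the endpoints, we find
\begin{align*}
E&\le\big(-0.164+0.027+0.1983\,(0.461^2+0.672^2)\big)\,\omega^2&&(0\le\omega\le0.6),\\
E&\le\big(-0.168+0.027+0.1983\,(0.303^2+0.776^2)\big)\,\omega^2&&(0.6\le\omega\le0.8).
\end{align*}
Both coefficients are less than $-0.003$.

\textbf{Case 2: $0.8\le\omega<1$.}
Write $q=\sin^2\psi\le0.1$, so that $\tau=\tan\psi\le1/3$ and $0<\psi\le0.322$. Put $S_\pm=\Phi(z)R_\pm$. Then \eqref{eq:E} becomes
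\[
E=-w+p\log S_++\frac{\theta^2}2(x_+-1)^2+\Big[\Ent(p)+q\log S_--\frac{\theta^2}2x_-(2-x_-)\Big].
\]
Integrating $\partial_\rho N$ over $[\omega,1]$ with the substitution $\rho=\cos2y$ gives
\[
S_+=1-\theta\sqrt{\tfrac2\pi}\int_0^\psi e^{-z^2\tan^2(y)/2}\,dy\in[1-0.503\psi,\ 1-0.499\psi],
\]
where $\pi$ denotes the usual constant. The function $\cos^2\psi\,(1+0.249\psi)$ is log-concave and exceeds $0.97$ at both ends of our range. Therefore
\[
p\log S_+\le-0.499\psi\cos^2\psi\,(1+0.249\psi)\le-0.48\psi .
\]

Next, $x_+=2p\Phi(z\tau)/S_+$ and $1\le2\Phi(z\tau)\le1+0.223\tau$. Hence
\[
1-\psi^2\le x_+\le\frac{1+0.223\psi-0.9\psi^2}{1-0.503\psi}\le1+0.726\psi ,
\]
and so $\frac{\theta^2}2(x_+-1)^2\le0.034\psi$.

Finally, $S_-$ decreases in $\omega$, so \eqref{eq:Rm} at $\omega=0.8$ gives $S_-\le0.42$. Also $S_-\ge(2\Phi(z)-1)/\Phi(z)\ge0.35$. It follows that $x_-=2q\Phi(z/\tau)/S_-$ lies in $[3.79q,1]$, and thus $x_-(2-x_-)\ge6.14q$. Using $\Ent(p)\le q\log(e/q)$, the square bracket is at most
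\[
q\big(\log(1/q)-1.08\big)\le2e^{-1.54}\sqrt q\le0.429\psi .
\]
Altogether, $E\le-w+(-0.48+0.034+0.429)\psi\le-w$.
\end{proof}

\section{Friendly bisections of random regular graphs}\label{sec:friendly}
We work in the configuration model, which is a uniform pairing of $dn$ half-edges. For fixed $d$ it is simple with probability bounded away from zero, and it is then a uniform $d$-regular graph. Statements that hold with high probability therefore transfer \citep{Wormald}. The use of log-concavity to reduce the number of variables follows \citet{GL} and \citet{MSS}.

\subsection{A counting bound}
Give each vertex a type from a fixed finite set, and let $\nu_u>0$ be the proportion of type $u$. A pairing labels each half-edge with the type at its other end. Suppose that $n_{uv}=dn\,\nu_u\nu_vr_{uv}$ half-edges have type $u$ and label $v$. Then $r$ is symmetric, and $\sum_v\nu_vr_{uv}=1$. By Stirling's formula, each realisable labelling with these counts has probability
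\begin{equation}\label{eq:label}
\frac{\prod_{u<v}n_{uv}!\,\prod_u(n_{uu}-1)!!}{(dn-1)!!}=e^{O(\log n)}\prod_{u,v}\big(\nu_v\sqrt{r_{uv}}\big)^{n_{uv}}.
\end{equation}

Give a vertex of type $u$ a weight $f_u\ge0$ that depends on its $d$ labels. Summing the right side of \eqref{eq:label} over all labellings, realisable or not, we obtain
\begin{equation}\label{eq:count}
\E\Big[\prod_{\text{vertices}}f;\ \text{the counts are given by }r\Big]\le n^{O(1)}\exp\Big(n\sum_u\nu_u\big(d\log c_u+\log\E_uf_u\big)\Big).
\end{equation}
Here $c_u=\sum_v\nu_v\sqrt{r_{uv}}$, and under $\E_u$ the $d$ labels are independent with law $\nu_v\sqrt{r_{uv}}/c_u$.

Write $\sqrt{r_{uv}}=1+\xi_{uv}/\sqrt d$, and use the inner product of $\ell^2(\nu\otimes\nu)$ for such matrices. The constraint on $r$ gives
\begin{equation}\label{eq:cu}
c_u=1-\frac1{2d}\sum_v\nu_v\xi_{uv}^2,\qquad\text{and hence}\qquad\sum_u\nu_u\,d\log c_u\le-\frac12\|\xi\|^2 .
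\end{equation}
For fixed $d$, there are only polynomially many possible pairs $(\nu,r)$.

\subsection{Margins above $h_*\sqrt d$}

\begin{prop}\label{prop:upper}
For every $h>h_*$ there is $\eta>0$ such that, for all large $d$, a random $d$-regular graph is $(h\sqrt d,\eta)$-unfriendly with high probability, where $\lambda=2\sqrt d$.
\end{prop}

\begin{proof}
Fix $x$ with $|m(x)|<16/\sqrt d$, and use its spins as types. Give a vertex weight $1$ if its margin exceeds $h\sqrt d$, and weight $e^{-D}$ otherwise. We will take $D$ large and then $\eta$ small. By Markov's inequality, \eqref{eq:count} and \eqref{eq:cu}, the expected number of balanced $x$ that violate unfriendliness is at most $n^{O(1)}e^{n\Lambda}$, where
\[
\Lambda=\sup_{\nu,r}\Big\{\log2+D\eta-\frac12\|\xi\|^2+\sum_u\nu_u\log\big(\Prob_u(\text{margin}>h\sqrt d)+e^{-D}\big)\Big\}.
\]
If $\|\xi\|\ge2$, the expression in braces is at most $-1$.

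Otherwise the entries of $\xi$ are bounded, and the central limit theorem applies uniformly. It gives $\Prob_u(\text{margin}>h\sqrt d)=\Phi(\mu_u-h)+o_d(1)$, with the bounded means
\[
\mu_u=u\sqrt d\,m(x)+u\sum_v\nu_v\xi_{uv}v .
\]
Cauchy--Schwarz gives $\sum_u\nu_u\mu_u\le\sqrt d\,m(x)^2+\|\xi\|=\|\xi\|+o_d(1)$. By concavity of $\log\Phi$ and \eqref{eq:w}, the expression in braces is at most
\[
w(h)+D\eta+O(e^{-D})+o_d(1).
\]
Since $w(h)<0$, we can make $\Lambda$ negative.
\end{proof}

\subsection{Margins below $h_*\sqrt d$}

\begin{prop}\label{prop:lower}
Let $h<h_*$. For all large $d$, with high probability a random $d$-regular graph has a bisection in which all but at most $n^{2/3}$ vertices have margin at least $h\sqrt d$.
\end{prop}

\begin{proof}
By increasing $h$, we may assume that Proposition \ref{prop:gauss} applies. Write $w=w(h)>0$. Let $Z$ count the bisections in which every margin is at least $h\sqrt d$.

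\textbf{Step 1: the first moment.}
For a bisection, $r_{uv}=1+\rho uv$ for some $\rho$. Define
\[
\ell_d(\rho)=\log2+\log\sum_{k:\,2k-d\ge h\sqrt d}\binom dk2^{-d}(1+\rho)^{k/2}(1-\rho)^{(d-k)/2}.
\]
By \eqref{eq:cu} and the central limit theorem, $\ell_d(2s/\sqrt d)$ converges to $\log2-s^2/2+\log\Phi(s-h)$, locally uniformly in $s$. So $\ell_d$ has an interior local maximum $\rho_d$ with $\sqrt d\rho_d/2\to\theta$ and $\ell_d(\rho_d)\to w$.

Normalise the summands at $\rho_d$ to a probability law $Q$. The equation $\ell_d'(\rho_d)=0$ says that
\begin{equation}\label{eq:self}
\sum_kkQ(k)=d(1+\rho_d)/2 .
\end{equation}
On the support of $Q$, choose integers $n_k=nQ(k)/2+O(1)$ with $\sum_kn_k=n/2$ and $\sum_kkn_k$ even. Consider the labellings in which, on each side, $n_k$ vertices have $k$ labels of their own type. They are realisable, and by \eqref{eq:self} they have $\rho=\rho_d+O(1/n)$. Summing \eqref{eq:label} over these labellings and over all bisections gives
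\begin{equation}\label{eq:first}
\E Z\ge n^{-O(1)}e^{n\ell_d(\rho_d)} .
\end{equation}

\textbf{Step 2: the second moment as $d\to\infty$.}
The overlap of two bisections $x,y$ is $\omega=x^Ty/n$. Fix $\omega_0\in(0,1)$ with $\Ent((1-\omega_0)/2)\le w/2$. Pairs with $|\omega|>\omega_0$ contribute at most $2e^{wn/2}\E Z\le(\E Z)^2$ to $\E Z^2$.

For the other pairs, use the types $u=(u_1,u_2)\in\{\pm1\}^2$, which have proportions $\nu_u=(1+\omega u_1u_2)/4$. Let $f_u$ be the indicator that both margins are at least $h\sqrt d$. By \eqref{eq:count}, these pairs contribute at most $n^{O(1)}\exp(n\max\Lambda_d)$, where
\[
\Lambda_d=\Ent(\nu)+\sum_u\nu_u\big(d\log c_u+\log\E_uf_u\big).
\]
The maximum is over $|\omega|\le\omega_0$ and all symmetric $r\ge0$ with $\sum_v\nu_vr_{uv}=1$.

We introduce coordinates that do not depend on $d$. The functions $g_1=u_1$, $g_2=u_2$ and $g_3=u_1u_2-\omega$ form a basis of the functions with $\nu$-mean zero. Hence
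\[
r=1+2\zeta/\sqrt d,\qquad\zeta=\sum_{i,j=1}^3\zeta^{ij}g_i\otimes g_j,\qquad\zeta^{ij}=\zeta^{ji}.
\]
We regard $\Lambda_d$ as a function of $\omega$ and the six coefficients $\zeta^{ij}$. On bounded sets $\xi\to\zeta$, and $\Lambda_d$ converges uniformly to
\[
\Lambda=\log2+\Ent(p)-\frac12\|\zeta\|^2+\sum_u\nu_u\log\Prob\big(\mathcal N_1\le\mu_1(u)-h,\ \mathcal N_2\le\mu_2(u)-h\big).
\]
Here $p=(1+\omega)/2$, $q=1-p$ and $\mu_i(u)=u_i\sum_v\nu_v\zeta_{uv}v_i$. The standard normal variables $\mathcal N_1,\mathcal N_2$ have correlation $u_1u_2\omega$.

Put $g_\pm=(u_1\pm u_2)/2$. The conditional averages of $(\mu_1+\mu_2)/2$ on $\{u_1=u_2\}$ and on $\{u_1\ne u_2\}$ are
\[
s_1=\langle\zeta,g_+\otimes g_+\rangle/p,\qquad s_2=\langle\zeta,g_-\otimes g_-\rangle/q .
\]
The matrices $g_+\otimes g_+/p$ and $g_-\otimes g_-/q$ are orthonormal, so $s_1^2+s_2^2\le\|\zeta\|^2$. The orthant probabilities are log-concave and symmetric in their two means. Jensen's inequality and Proposition \ref{prop:gauss} therefore give
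\begin{equation}\label{eq:lim}
\Lambda\le W(\omega)\le2w-c\,\omega^2\qquad\text{for some }c>0 .
\end{equation}

At $\omega=0$, the function $\Lambda$ is strongly concave in $\zeta$. It equals $2w$ at $\zeta_*=\theta(g_1\otimes g_1+g_2\otimes g_2)$. Thus $(0,\zeta_*)$ is the unique maximiser of $\Lambda$. The Hessian there is negative definite: \eqref{eq:lim} handles directions with a non-zero $\omega$ component, and strong concavity handles the rest.

\textbf{Step 3: convergence of derivatives.}
We show that $\Lambda_d\to\Lambda$ in $C^2$ near $(0,\zeta_*)$. On a small complex neighbourhood of this point, $d\log c_u$ and $\E_uf_u$ are holomorphic for large $d$. The first is uniformly bounded, by \eqref{eq:cu}. By Montel's theorem and the convergence at real points, it suffices to bound the second uniformly as well.

The labels now have complex weights that sum to one. Their Fourier transform is
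\[
\hat\nu(y)=\cos y_1\cos y_2-\omega'\sin y_1\sin y_2+i\alpha_1\sin y_1\cos y_2+i\alpha_2\cos y_1\sin y_2,
\]
with $|\omega'|\le1/2$ and $\alpha_j=O(d^{-1/2})$. For $|\operatorname{Im}y_j|\le d^{-1/2}$, the inequality of arithmetic and geometric means gives
\[
|\hat\nu(y)|\le1-\frac18\sum_{j=1}^2\sin^2(\operatorname{Re}y_j)+O(1/d).
\]
The sum of the $d$ labels takes values $k\in\mathbb Z^2$ with $k_j\equiv d\pmod2$. The weight of $k$ is the average of $\hat\nu(y)^de^{-ik\cdot y}$ over the square $[-\pi/2,\pi/2]^2$. This integrand is periodic with that square as a fundamental domain, so we may shift the contours to $\operatorname{Im}y_j=-\operatorname{sgn}(k_j)/\sqrt d$. The weight of $k$ is therefore
\[
O\big(d^{-1}e^{-(|k_1|+|k_2|)/\sqrt d}\big).
\]
Since $f_u$ depends only on $k$, summing over $k$ gives $|\E_uf_u|=O(1)$.

\textbf{Step 4: the exact maximiser for large fixed $d$.}
Consider the product point
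\[
\omega=0,\qquad r_{uv}=(1+\rho_du_1v_1)(1+\rho_du_2v_2).
\]
Its coordinates converge to $(0,\zeta_*)$, and $\Lambda_d=2\ell_d(\rho_d)$ there.

We check that it is a critical point. Conditioned on $f_u=1$, each label has law $\nu_vr_{uv}$, by \eqref{eq:self} and the product structure. The derivative of $\Lambda_d$ in an admissible direction $\dot r$ at fixed $\omega$ is therefore $\frac d2\sum_{u,v}\nu_u\nu_v\dot r_{uv}=0$. Flipping the second bisection preserves $\Lambda_d$, reverses $\omega$, and fixes diagonal coefficient matrices $(\zeta^{ij})$. The product point has a diagonal coefficient matrix, so the derivative in $\omega$ vanishes too.

Any global maximiser of $\Lambda_d$ has value at least $2w-o_d(1)>0$. By \eqref{eq:cu} it has $\|\xi\|^2\le2\log4$. Since $|\omega|\le\omega_0$, its coordinates are bounded, and Step 2 shows that they converge to $(0,\zeta_*)$. By Step 3, $\Lambda_d$ is strictly concave on a fixed ball around this point for all large $d$. The maximiser must then be the product point. With \eqref{eq:first}, we obtain $\E Z^2\le n^{O(1)}(\E Z)^2$, and hence $\Prob(Z>0)\ge n^{-O(1)}$.

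\textbf{Step 5: concentration.}
We boost this probability as in \citet{Frieze}. Let $Y$ be the minimum, over bisections, of the number of vertices with margin below $h\sqrt d$. Switching two pairs of the pairing changes $Y$ by at most $4$. Theorem 2.19 of \citet{Wormald} then gives
\[
\Prob(|Y-\E Y|\ge t)\le2e^{-t^2/(16dn)} .
\]
Since $\Prob(Y=0)\ge n^{-O(1)}$, we have $\E Y=O(\sqrt{n\log n})$. Thus $Y\le n^{2/3}$ with high probability.
\end{proof}

\section{The mixing threshold of $GPG$}\label{sec:main}
We can now prove the main theorem. Its lower bound builds a bottleneck around a configuration with large margins, an idea that \citet{Sellke} used for the Sherrington--Kirkpatrick model.

\begin{theorem}\label{thm:main}
Let $\beta_*=\log d/(4h_*\sqrt d)$. For every $\varepsilon\in(0,1)$ there are $d_0$ and $K$ such that, for each fixed $d\ge d_0$, there is $C$ with the following property. With probability tending to one as $n\to\infty$ through even integers, a random $d$-regular graph satisfies all of the statements below.
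\begin{enumerate}[(i)]
\item For every $0\le\beta\le(1-\varepsilon)\beta_*$, $\ \tmix(GPG)\le Cn^3$.
\item For every $K/d\le\beta\le(1-\varepsilon)\beta_*$, $\ \frac14n\log n\le\tmix(GPG)\le Cn\log n$.
\item For every $\beta\ge(1+\varepsilon)\beta_*$, $\ \tmix(GPG)\ge\exp\big(\varepsilon n/(7\sqrt d)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that the graph is an $(n,d,\lambda)$-graph with $\lambda=2\sqrt d$.

\textbf{Parts (i) and (ii).}
Choose $h\in(h_*,1)$ with $(1-\varepsilon)h/h_*\le1-\varepsilon/2$, and put $H=h\sqrt d$. Take $\eta\le1/10$ from Proposition \ref{prop:upper}, and $K=K(\eta)\geq1$ from Theorem \ref{thm:fast}. Then $\eta\lambda\le H\le2\lambda$. For $\beta\le(1-\varepsilon)\beta_*$ and large $d$,
\[
e^{2\beta H}\le d^{1/2-\varepsilon/4}\le d/(K\lambda).
\]
Theorem \ref{thm:fast} gives (ii). Together with Proposition \ref{prop:window}, it gives (i).

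\textbf{Part (iii).}
Choose $h<h_*$ with $(1+\varepsilon)h/h_*\ge1+\varepsilon/2$, and put $H=h\sqrt d$. Then $2\beta H\ge(\frac12+\frac\varepsilon4)\log d$. Let $x$ be the bisection from Proposition \ref{prop:lower}, and set
\[
s=\Big\lfloor\frac n{\sqrt d\log d}\Big\rfloor,\qquad k=\Big\lceil\frac{15s\sqrt d}{\log d}\Big\rceil .
\]
Note that $\log\binom ns\le(\frac12+o_d(1))s\log d$.

In the configuration model, expose the partners of the half-edges of a given $s$-set one at a time. Each lands in the set with probability at most $2s/n$. The set therefore spans at least $k$ edges with probability at most $\binom{sd}k(2s/n)^k\le e^{-k}$. By a union bound, for large $d$, with high probability every $s$-set spans fewer than $k$ edges.

Let $x^S$ be $x$ with the spins of an $s$-set $S$ reversed. Then
\begin{align*}
\log\frac{\pi(x^S)}{\pi(x)}&=-2\beta\sum_{i\in S}x_i(Ax)_i+2\beta\sum_{i,j\in S}A_{ij}x_ix_j\\
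&\le-2\beta\big(Hs-2dn^{2/3}-2k\big)\le-(1-o_d(1))\,2\beta Hs
\end{align*}
for large $n$. Summing over $S$, we get
\begin{equation}\label{eq:bottle}
\sum_{|S|=s}\frac{\pi(x^S)}{\pi(x)}\le e^{-\varepsilon s\log(d)/5}\le e^{-\varepsilon n/(6\sqrt d)} .
\end{equation}

Let $\mathcal K$ be the union of the Hamming balls of radius $s$ around $x$ and $-x$. Every $y\in\mathcal K$ has $y^TAy\le(\lambda+d\,m(y)^2)n\le dn/2$. Comparison with the all-plus state gives $\pi(\mathcal K)\le2^ne^{-\beta dn/4}\le1/2$.

The set $\mathcal K$ is a union of orbits, so $GPG=PG$ can leave it only from the two bounding spheres. Since $\pi(\mathcal K)\ge2\pi(x)$, its conductance is at most the left side of \eqref{eq:bottle}. The mixing time is at least one quarter of the inverse conductance, which proves (iii).
\end{proof}

The theorem also applies to the unmodified sampler when its initial law is symmetric.

\begin{corollary}
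In the setting of Theorem \ref{thm:main}, let $\mu$ be any flip-invariant law, such as the uniform law on $\mathcal X$. For $\beta\le(1-\varepsilon)\beta_*$, we have $\|\mu P^k-\pi\|_{TV}\le1/4$ for all $k\ge Cn^3$. If also $\beta\ge K/d$, this holds for all $k\ge Cn\log n$.
\end{corollary}

\begin{proof}
Since $\mu G=\mu$ and $G$ commutes with $P$, we have $\mu P^k=\mu(GPG)^k$.
\end{proof}

\begin{remark}
The choice of orbit kernel in \citet{CLW} matters here. The Barker kernel of the flip equals $G$, so its sandwich has the threshold $\beta_*$. The Metropolis--Hastings kernel is the flip itself, so its sandwich is $P$ and gains nothing.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} locates the transition to first order as $d\to\infty$. It does not treat small degrees or the window $(1\pm\varepsilon)\beta_*$, and we do not expect the bound $O(n^3)$ for $\beta<K/d$ to be optimal. Part (iii) concerns the worst initial state, and does not say that the chain started from the uniform law is slow.
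\end{remark}

\end{document}
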